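# The stationarity property of gap functions for quasi-equilibria: a characterization of the constraints

Claude

*Autonomous unpublished manuscript*

Descent methods for quasi-equilibrium problems (QEPs) need all the stationary points of a gap function to be solutions. The constraints that guarantee this property are characterized, among the locally Lipschitz constraining maps whose fixed points form a closed convex set $X$. The quadratically regularized gap function has the property for all strictly ∇-monotone bifunctions if and only if feasible steps are tangent to $X$ and remain feasible when their base point is moved backwards within $X$. For smooth constraints satisfying the Slater condition, the active ∇-monotonicity condition of Bigi and Passacantando is therefore necessary on the relative interior of $X$. The same two conditions make the solution set acyclic for monotone problems with bounded $X$, and connected and Lipschitz stable for strongly monotone ones. For strongly monotone problems, a quantitative form of the second condition also gives a global error bound with the best constant, although solutions need not be unique.

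## 1. Introduction

Monotonicity has strong consequences for an equilibrium problem over a fixed convex set. The solution set is convex, suitable strict versions rule out spurious stationary points of gap functions, and strong monotonicity provides error bounds (see, for instance, [9, 18]). All of this may be lost when the feasible region depends on the current point, as happens in games with shared resources [7].

We consider the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\forall y\in C(x^*),\qquad (QEP)$$

where $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and $C:\mathbb R^n\rightrightarrows\mathbb R^n$. Its solutions lie in $X=\{x: x\in C(x)\}$. A constant map $C$ gives an ordinary equilibrium problem (EP), while the bifunction

$$f_F(x,y)=\langle F(x),y-x\rangle \tag{1}$$

gives the quasi-variational inequality (QVI) with operator $F$.

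Regularized gap functions for QVIs have been studied in [10, 12, 22]. Taji [22] gave a condition on the constraints under which their stationary points are solutions, and Kubota and Fukushima [15] exploited this *stationarity property* for games with shared linear equalities. Bigi and Passacantando [3] proved it for QEPs with strictly ∇-monotone $f$ and $C(x)=\{y: g_i(x,y)\le0,\ i=1,\dots,m\}$. They require the search direction to be tangent to $X$, together with the *active ∇-monotonicity condition*

$$\langle\nabla_xg_i(x,y)+\nabla_yg_i(x,y),y-x\rangle\ge0\qquad\text{if } y\in C(x),\ g_i(x,y)=0. \tag{2}$$

Sufficient conditions are also available for methods based on KKT systems [6, 8].

Condition (2) enters [3] as the sign that one term of a directional derivative should have, so one may expect it to be far from necessary. This paper asks which constraining maps have the stationarity property for all strictly ∇-monotone bifunctions. We are not aware of an earlier converse result. For closed convex $X$ and locally Lipschitz $C$, the answer consists of tangency and a derivative-free form of (2), which we call *step-monotonicity*. If either fails, a spurious stationary point is already produced by the gradient of a strongly convex quadratic function.

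The derivative-free form also gives information on the whole solution set. Quantitative results for QVIs often assume that the constraints move slowly [19, 23], or that a solution map is calm with a small modulus [14]. The error bounds in [1, 3, 11] estimate the distance from one fixed solution. Such a bound can vanish with the gap function only on a region that contains no other solution. Indeed, the global bound in [3, Theorem 7] has an additive constant, and [3, Theorem 8] is restricted to $C(x^*)$. For strongly monotone $f$ and tangential constraints with a positive modulus of step-monotonicity, we bound the distance from the solution set on all of $X$. No additive constant, uniqueness or Lipschitz assumption is needed.

Section 2 introduces step-monotonicity and relates it to (2). Section 3 studies the sublevel sets of the gap function. Section 4 proves the characterization and applies it to games with shared linear constraints. Section 5 deals with error bounds and stability, and Section 6 collects some open questions.

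## 2. Gap functions and feasible steps

The following assumptions are in force throughout the paper.

- The set $X$ is nonempty, closed and convex.
- The map $C$ has closed convex values and is continuous on $X$. That is, if $x^k\to x$ in $X$, then $C(x)$ contains all the cluster points of sequences $y^k\in C(x^k)$, and each point of $C(x)$ is the limit of such a sequence.
- The bifunction $f$ is continuous, $f(x,x)=0$, $f(x,\cdot)$ is convex and differentiable, and $F(x):=\nabla_yf(x,x)$ is continuous.

We write $B(x,r)$ for closed balls, $P$ for the projection onto $X$, and $T(K,x)$, $N(K,x)$ for the tangent and normal cones of a convex set $K$. The set of *feasible steps* at $x\in X$ is

$$D(x)=C(x)-x.$$

It is closed and convex and contains $0$. The gap function is

$$\varphi(x)=\max\{\,-f(x,x+d)-\|d\|^2/2\ :\ d\in D(x)\,\},\qquad x\in X. \tag{3}$$

Its unique maximizer is denoted by $d(x)$, and we write $\varphi_F$ when $f=f_F$. The convexity of $f(x,\cdot)$ gives

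$$0\le\varphi(x)\le-\langle F(x),d(x)\rangle-\|d(x)\|^2/2. \tag{4}$$

Thus $\|d(x)\|\le2\|F(x)\|$. If $x^k\to x$, the continuity of $C$ and $f$ makes each cluster point of $d(x^k)$ a maximizer in (3). Hence $d(\cdot)$ and $\varphi$ are continuous on $X$.

Let $S$ be the solution set of (QEP). As in [3, Theorem 1], the optimality conditions for (3) show that any $x\in X$ satisfies

$$x\in S\iff\varphi(x)=0\iff d(x)=0\iff-F(x)\in N(C(x),x).$$

In particular, $f$ and $f_F$ have the same solutions.

The bifunction $f$ is *strongly monotone* on $X$ with modulus $\mu>0$ if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in X$. It is *monotone* if this holds with $\mu=0$. Since $\langle F(x),y-x\rangle\le f(x,y)$, in both cases $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ holds on $X$.

### 2.1. Step-monotone constraints

DEFINITION 1. The map $C$ is

a) *tangential* if $D(x)\subseteq T(X,x)$ for all $x\in X$;

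b) *step-monotone with modulus* $\kappa\in[0,1]$ if

$$x\in X,\quad d\in D(x),\quad s\ge0,\quad x-sd\in X\quad\Longrightarrow\quad(1+\kappa s)\,d\in D(x-sd), \tag{5}$$

and simply *step-monotone* if this holds with $\kappa=0$;

c) *locally Lipschitz* on $X$ if for each $R>0$ there is $L>0$ such that $\operatorname{dist}(d,D(x'))\le L\|x-x'\|$ for all $x,x'\in X\cap B(0,R)$ and $d\in D(x)\cap B(0,R)$.

Step-monotonicity means that a step which can be taken from $x$ can also be taken from any point of $X$ behind $x$ on the same line. Since the sets $D(x)$ are convex and contain $0$, (5) remains true when $\kappa$ is decreased. Tangency holds, for instance, if $C(x)\subseteq X$ for all $x\in X$.

PROPOSITION 1. *Let $C(x)=\{y:g_i(x,y)\le0,\ i=1,\dots,m\}$, where each $g_i$ is continuously differentiable and convex in $y$. Suppose $C(x)$ satisfies the Slater condition at every $x\in X$, and let $\kappa\in[0,1]$.*

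*a) $C$ is locally Lipschitz on $X$.*

*b) $C$ is step-monotone with modulus $\kappa$ if*

$$\langle\nabla_xg_i(x,y)+(1-\kappa)\nabla_yg_i(x,y),y-x\rangle\ge0 \tag{6}$$

*holds whenever $x\in\operatorname{ri}X$, $y\in C(x)$ and $g_i(x,y)=0$.*

*c) If $C$ is tangential, then the converse of b) holds.*

PROOF. Set $G_i(x,d)=g_i(x,x+d)$, so that (6) reads $\langle\nabla_xG_i-\kappa\nabla_dG_i,d\rangle\ge0$. Let $Y\subseteq X$ be compact and convex. A finite covering of $Y$ provides $\sigma>0$ and a bounded family of vectors $\hat d(x)$, $x\in Y$, such that $G_i(x,\hat d(x))\le-\sigma$ for all $i$.

a) Take $Y=X\cap B(0,R)$, $x,x'\in Y$ and $d\in D(x)\cap B(0,R)$. Then $G_i(x',d)\le\eta:=A\|x-x'\|$ for a constant $A$ depending only on $R$. By convexity,

$$d+\frac{\eta}{\eta+\sigma}\,(\hat d(x')-d)\in D(x'),$$

which gives the claim.

b) Fix $\bar s,R>0$. Consider any $w$ and $u$ such that $\|u\|\le R$ and $w,\,w-\bar su\in Y\cap\operatorname{ri}X$. For $s\in[0,\bar s]$ put $x_s=w-su$ and $u_s=(1+\kappa s)u$. Let $d_s$ be the projection of $u_s$ onto $D(x_s)$, and set $\rho(s)=\|u_s-d_s\|$.

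The function $\rho$ is continuous, and $\|d_s\|\le(1+\bar s)R$. Hence $\|\nabla_xG_i(x_s,d_s)\|$ and $\|\hat d(x_s)-d_s\|$ are bounded by a constant $A$ that depends only on $Y$, $R$ and $\bar s$.

Fix $s<\bar s$ and $\gamma>A\rho(s)/\sigma$. Put $\lambda=1/(1+\kappa s)$ and $v=\kappa\lambda d_s+\gamma(\hat d(x_s)-d_s)$. If $G_i(x_s,d_s)=0$, the derivative of $\tau\mapsto G_i(x_{s+\tau},d_s+\tau v)$ at $0$ is

$$-\lambda\langle\nabla_xG_i-\kappa\nabla_dG_i,d_s\rangle-\lambda\langle\nabla_xG_i,u_s-d_s\rangle+\gamma\langle\nabla_dG_i,\hat d(x_s)-d_s\rangle.$$

By (6) and the convexity of $G_i(x_s,\cdot)$, this is at most $A\rho(s)-\gamma\sigma<0$. Thus $d_s+\tau v\in D(x_{s+\tau})$ for small $\tau>0$. Since $u_{s+\tau}=(1+\tau\kappa\lambda)u_s$, it follows that

$$\rho(s+\tau)\le(1+\tau)\rho(s)+\tau\gamma A.$$

Letting $\gamma$ decrease to $A\rho(s)/\sigma$, the upper right Dini derivative of $\rho$ is at most $\Lambda\rho$, where $\Lambda=1+A^2/\sigma$. Gronwall's inequality gives

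$$\operatorname{dist}\big((1+\kappa\bar s)u,D(w-\bar su)\big)\le\exp(\Lambda\bar s)\operatorname{dist}(u,D(w)). \tag{7}$$

Now let $x\in X$, $d\in D(x)$ and $x-\bar sd\in X$. Choose $a\in\operatorname{ri}X$, $R\ge\|d\|$ and $Y=\operatorname{conv}\{x,x-\bar sd,a\}$. Then (7) applies to $w=(1-t)x+ta$ and $u=(1-t)d$ for all $t\in(0,1)$. Letting $t\downarrow0$ yields (5).

c) Let $x\in\operatorname{ri}X$, $d\in D(x)$ and $G_i(x,d)=0$. By tangency, $d$ is parallel to the affine hull of $X$, so $x-sd\in X$ for small $s>0$. Then (5) gives $G_i(x-sd,(1+\kappa s)d)\le0$, and differentiating at $s=0$ yields (6). □

For $\kappa=0$, inequality (6) is (2). For $\kappa=1$ it involves only $\nabla_xg_i$, as does the assumption in [22].

Several of the classes in [3, Proposition 1] have a positive modulus. Let $c$ be convex and twice continuously differentiable, and let $H$ be monotone and continuously differentiable. Direct differentiation shows that

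$$c(y)-c(x),\qquad c(x)+\langle\nabla c(x),y-x\rangle,\qquad\langle H(x),y-x\rangle$$

satisfy (6) with $\kappa=1$ wherever they vanish. The constraint $c(y-\alpha x)$ with $\alpha\in[0,1]$ satisfies it with $\kappa=1-\alpha$. These constraints can be combined by taking the smallest modulus, because $\langle\nabla_yg_i(x,y),y-x\rangle\ge-g_i(x,x)\ge0$ at active points with $x\in X$. Finally, the map $C(x)=X\cap(x+V)$ satisfies (5) with $\kappa=1$ for any subspace $V$.

Even with $\kappa=1$ and a strongly monotone operator, the solution set need not be convex.

EXAMPLE 1. Let $n=2$, $C(x)=B(0,\|x\|)$ and $F(x)=(x_1-1,\,2x_2-2)$. Then $X=\mathbb R^2$. Condition (5) holds with $\kappa=1$, since $\|x+d\|\le\|x\|$ implies $\|x\|\le\|x-sd\|$ for $s\ge0$. The set $S$ consists of the origin and the points $(1/(1+\lambda),\,2/(2+\lambda))$ with $\lambda\ge0$. It is a curved arc.

### 2.2. Implicit steps

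Condition (5) carries information backwards along a line. It is therefore suited to the implicit step

$$z=x+c\,d(z),\qquad z\in X,\quad c\ge0, \tag{8}$$

for which it gives $d(z)\in D(x)$. Tangency makes (8) solvable.

LEMMA 1. *Suppose $C$ is tangential.*

*a) If $x,z\in X$, $c\ge0$ and $z=P(x+c\,d(z))$, then (8) holds.*

*b) Let $F$ be strongly monotone on $X$ and let $Y\subseteq X$ be nonempty and compact. There is $R>0$, with $Y\subseteq B(0,R)$, that has the following property. For each $\bar c>0$ there are a nonempty compact convex set $Q\subseteq X$ and a continuous map $\Phi:Y\times[0,\bar c]\times Q\to Q$ such that every fixed point $z$ of $\Phi(x,c,\cdot)$ satisfies (8) and $\|z\|\le R$.*

PROOF. a) The vector $\nu=(x-z)+c\,d(z)$ belongs to $N(X,z)$, while both its summands belong to $T(X,z)$. Hence $\|\nu\|^2\le0$.

b) Let $\mu$ be the modulus of $F$. By (4), any solution of (8) satisfies $\langle F(z),z-x\rangle\le0$. Therefore $\mu\|z-x\|^2\le-\langle F(x),z-x\rangle$, and for $x\in Y$ we get

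$$\|z\|\le R:=1+\max_{x'\in Y}\big(\|x'\|+\|F(x')\|/\mu\big)$$

whatever the value of $c$.

Choose a continuous $\xi:\mathbb R^n\to[0,1]$ with compact support and $\xi=1$ on $B(0,R)$. Put

$$\Phi(x,c,z)=P\big(x+c\,\xi(z)d(z)\big),\qquad Q=X\cap B\big(0,R+\bar c\max_X\xi\|d\|\big).$$

Since $P$ is nonexpansive, $\Phi$ takes values in $Q$. By a), a fixed point $z$ solves (8) with $c\,\xi(z)$ in place of $c$. Hence $\|z\|\le R$ and $\xi(z)=1$. □

## 3. Sublevel sets

We call the bifunction $f$ *step-monotone* if

$$f(x-sd,x-sd+d)\le f(x,x+d)\qquad\text{whenever } s\ge0 \text{ and } x,\,x-sd\in X.$$

For continuously differentiable $f$, this follows from the ∇-monotonicity inequality $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$ on $X\times\mathbb R^n$. For $f_F$, it is just the monotonicity of $F$ on $X$.

If both $C$ and $f$ are step-monotone, using $d(x)$ as a competitor in (3) gives

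$$\varphi(x-s\,d(x))\ge\varphi(x)\qquad\text{whenever } s\ge0 \text{ and } x,\,x-s\,d(x)\in X. \tag{9}$$

Thus every point of $X$ outside the sublevel set $S_\varepsilon=\{x\in X:\varphi(x)\le\varepsilon\}$ is the origin of a half-line that misses $S_\varepsilon$. This restricts the topology of $S_\varepsilon$.

A nonempty compact set is *acyclic* if all its reduced Čech cohomology groups vanish. Such a set is connected. We use two classical results.

- *Alexander duality* [21, Chapter 6]. If $K$ is a nonempty compact proper subset of the $n$-sphere, its reduced Čech cohomology in degree $k$ is isomorphic to the reduced singular homology of its complement in degree $n-k-1$.
- *Browder's theorem* [4]. If $Q\subseteq\mathbb R^n$ is nonempty, compact and convex and $\Psi:[0,1]\times Q\to Q$ is continuous, then $\{(t,z):\Psi(t,z)=z\}$ has a connected subset that projects onto $[0,1]$.

THEOREM 1. *Suppose $C$ is tangential and step-monotone, $f$ is step-monotone, and $\varepsilon\ge0$.*

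*a) If $X$ is bounded, then $S_\varepsilon$ is nonempty and acyclic.*

*b) If $F$ is strongly monotone on $X$, then $S_\varepsilon$ is nonempty and connected.*

PROOF. a) In the manner of normal maps [20], extend $d(\cdot)$ continuously to $\mathbb R^n$ by

$$W(z)=P(z)-z+d(P(z)).$$

Let $z\notin X$ and $\nu=z-P(z)$. Tangency gives $\langle\nu,d(P(z))\rangle\le0$, so $\langle\nu,z-sW(z)-P(z)\rangle\ge(1+s)\|\nu\|^2$ for $s\ge0$. Since $\nu\in N(X,P(z))$, we obtain

$$\operatorname{dist}(z-sW(z),X)\ge(1+s)\operatorname{dist}(z,X). \tag{10}$$

If instead $z\in X\setminus S_\varepsilon$, then $W(z)=d(z)\ne0$ and (9) applies. In both cases $W(z)\neq0$, and the half-line $\{z-sW(z):s\ge0\}$ misses $S_\varepsilon$.

Let $\Omega$ be the complement of $S_\varepsilon$ in the sphere $\mathbb R^n\cup\{\infty\}$. Define $H:\Omega\times[0,1]\to\Omega$ by

$$H(z,t)=z-\frac{t}{1-t}\,W(z)\quad\text{if } z\ne\infty \text{ and } t<1,$$

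and $H(z,t)=\infty$ otherwise. The map $H$ is continuous at the points $(z,1)$ with $z\neq\infty$, because $W$ is continuous and nonzero there. It is continuous at the points $(\infty,t)$ by (10) and the boundedness of $X$. Hence $\Omega$ is contractible. The sphere is not contractible, so $S_\varepsilon\neq\emptyset$. Alexander duality now shows that $S_\varepsilon$ is acyclic.

b) Take $x,x'\in X$ and apply Lemma 1 b) with $Y=[x,x']$ and $\bar c=k\in\mathbb N$. Any fixed point $z$ corresponding to $c=k$ satisfies $\|d(z)\|\le2R/k$. By (4), it also satisfies $\varphi(z)\le A/k$ for a constant $A$ independent of $k$. Such points exist by Brouwer's theorem, and their cluster points as $k\to\infty$ belong to $S$. Thus $S_\varepsilon\ne\emptyset$.

Now suppose $x,x'\in S_\varepsilon$. Let the first two arguments of $\Phi$ run along the polygonal path with vertices $(x,0)$, $(x,k)$, $(x',k)$, $(x',0)$. The only fixed points at its two ends are $x$ and $x'$. Browder's theorem therefore provides a connected subset of $X\cap B(0,R)$ that contains $x$ and $x'$ and consists of fixed points corresponding to parameters on the path.

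On the first and last edges these points satisfy $\varphi\le\varepsilon$ by (9). On the middle edge they satisfy $\varphi\le A/k$. Hence $x$ and $x'$ lie in the same connected component $K_k$ of the compact set $S_{\varepsilon+A/k}\cap B(0,R)$. The sets $K_k$ are compact, connected and decreasing. Their intersection is therefore a connected subset of $S_\varepsilon$ containing $x$ and $x'$. □

Applying the theorem to $f_F$ with $\varepsilon=0$ gives the following.

COROLLARY 1. *Suppose $C$ is tangential and step-monotone. If $f$ is monotone on $X$ and $X$ is bounded, then $S$ is nonempty and acyclic. If $f$ is strongly monotone on $X$, then $S$ is nonempty and connected.*

Existence alone is expected, since tangency makes every solution of the EP over $X$ a solution of (QEP). The corollary describes the entire solution set. Connectedness results of this kind are known for vector variational inequalities, where they follow from scalarization [17]. No parametrization of the solutions is used here.

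## 4. Stationary points

A point $x\in X$ is *stationary* if $\varphi(z)\ge\varphi(x)+o(\|z-x\|)$ as $z\to x$ in $X$. In the setting of [3], $\varphi$ is locally Lipschitz and directionally differentiable. The definition is then equivalent to the condition used there, namely $\varphi'(x;v)\ge0$ for all $v\in T(X,x)$.

We say that $f$ is *strictly ∇-monotone* if it is continuously differentiable and

$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0\qquad\forall x\in X,\ y\in C(x)\setminus\{x\}.$$

### 4.1. The characterization

A violation of step-monotonicity involves two points, at which $C$ need not have any kind of derivative. The next lemma turns it into a first order inequality at a single point. The proof uses a penalization of the kind employed for nonsmooth mean value inequalities [5].

LEMMA 2. *Suppose $C$ is locally Lipschitz on $X$ and is not both tangential and step-monotone. Then there are $u,p\in\mathbb R^n$ and $\bar z\in X$ with the following property. If $q(z)$ is the projection of $u$ onto $D(z)$ and $\rho(z)=\|u-q(z)\|$, then $\langle p,q(\bar z)\rangle>0$ and*

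$$\rho(z)^2\le\rho(\bar z)^2-2\langle p,z-\bar z\rangle+o(\|z-\bar z\|)\qquad\text{as } z\to\bar z\text{ in }X. \tag{11}$$

PROOF. For any $u$ we have $\|q(z)\|\le\|u\|$, so $\rho$ is Lipschitz on bounded subsets of $X$.

Suppose $C$ is not tangential. Choose $\bar z\in X$, $u\in D(\bar z)$ and $p\in N(X,\bar z)$ with $\langle p,u\rangle>0$. Then $q(\bar z)=u$ and $\rho(z)^2=O(\|z-\bar z\|^2)$. Since $\langle p,z-\bar z\rangle\le0$ on $X$, (11) holds.

Suppose $C$ is not step-monotone. Then there are $b\in X$, $u\in D(b)$ and $s>0$ such that $a=b-su\in X$ and $\rho(a)>0$. Necessarily $u\ne0$, and we put $e=u/\|u\|$. Replacing $b$ by the zero of $\rho$ on $[a,b]$ closest to $a$, we may assume $\rho>0$ on $[a,b)$.

Let $L>0$ be a Lipschitz constant of $\rho$ on $X\cap B(b,2)$, and put $\delta_0=\min\{1,\|b-a\|,\|u\|/(20L)\}$. Replace $a$ by a maximizer of $\rho$ on $[b-\delta_0e,b]$. With $r=\rho(a)$ and $\delta=\|b-a\|\le\delta_0$, we have

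$$\rho(b)=0,\qquad\rho\le r\ \text{ on }[a,b],\qquad0<r\le L\delta,\qquad\|u\|\ge20L\delta.$$

Write points as $z=a+te+w$ with $w\perp e$, and consider

$$Z=\{z\in X:0<t\le\delta,\ \|w\|\le1\}\subseteq B(b,2).$$

For $K=\max\{2L,L^2/r\}$ and $\eta>0$, define on $Z$

$$\chi(z)=\frac{\eta}{t}-\frac{rt}{2\delta}+K\|w\|^2,\qquad\psi=\rho-\chi.$$

Since $a+te\in Z$, every $z\in Z$ satisfies

$$\psi(z)\le\psi(a+te)+L\|w\|-K\|w\|^2. \tag{12}$$

In particular, $\psi(z)\le r/2+L^2/(4K)\le3r/4$ when $t=\delta$. On the other hand, $\psi(a+\sqrt\eta\,e)\to r$ as $\eta\downarrow0$. Fix $\eta$ so that $\sup_Z\psi>3r/4$.

As $\psi\to-\infty$ uniformly when $t\downarrow0$, the supremum is attained at some $\bar z=a+\bar te+\bar w$, and $0<\bar t<\delta$. Maximality and (12) give $\|\bar w\|\le L/K\le1/2$. Therefore $\bar z$ is a local maximizer of $\psi$ relative to $X$. Moreover,

$$0<\psi(\bar z)-r/2\le\rho(\bar z)\le r+L\|\bar w\|\le2r.$$

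We have $\nabla\chi(\bar z)=-\alpha e+2K\bar w$ with $\alpha\ge r/(2\delta)$. Using $\|q(\bar z)-u\|\le2r$ and $\bar w\perp u$, we get

$$-\langle\nabla\chi(\bar z),q(\bar z)\rangle\ge\frac{r}{2\delta}\big(\|u\|-2r\big)-4Kr\|\bar w\|\ge9Lr-4Lr>0.$$

Thus $p=-\rho(\bar z)\nabla\chi(\bar z)$ satisfies $\langle p,q(\bar z)\rangle>0$. Finally, $0\le\rho(z)\le\rho(\bar z)+\chi(z)-\chi(\bar z)$ holds for $z\in X$ near $\bar z$, and squaring yields (11). □

THEOREM 2. *Suppose $C$ is locally Lipschitz on $X$. The following statements are equivalent:*

*a) $C$ is tangential and step-monotone;*

*b) for every strictly ∇-monotone $f$, all the stationary points of $\varphi$ solve (QEP);*

*c) for every $F(x)=Mx+v$ with $M$ symmetric and positive definite, all the stationary points of $\varphi_F$ solve the QVI;*

*d) for every strongly monotone $F$ of class $C^\infty$, all the local minimizers of $\varphi_F$ on $X$ solve the QVI;*

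*e) for every strongly monotone $F$ of class $C^\infty$ and every $\varepsilon\ge0$, the set $\{x\in X:\varphi_F(x)\le\varepsilon\}$ is nonempty and connected.*

PROOF. Suppose a) holds. Then e) follows from Theorem 1 b).

To prove b), let $x\in X\setminus S$. For small $c>0$, the map $z\mapsto P(x+c\,d(z))$ sends $X\cap B(x,1)$ into itself. Brouwer's theorem and Lemma 1 a) provide a point $z_c$ in this set with $z_c=x+c\,d_c$, where $d_c=d(z_c)$. As $c\downarrow0$, we have $z_c\to x$ and $d_c\to d(x)\ne0$. Step-monotonicity gives $d_c\in D(x)$. Therefore, with $y=x+d(x)$,

$$\begin{aligned}\varphi(z_c)-\varphi(x)&\le f(x,x+d_c)-f(x+c\,d_c,\,x+c\,d_c+d_c)\\&=-c\,\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle+o(c).\end{aligned}$$

The inner product is positive and $\|z_c-x\|=c\|d_c\|$, so $x$ is not stationary.

Statement b) implies c) and d). Indeed, $f_F$ is strictly ∇-monotone for these operators, and local minimizers are stationary.

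It remains to show that c), d) and e) all fail when a) does. Take $u$, $p$, $\bar z$, $q$ and $\rho$ from Lemma 2, and put $\bar q=q(\bar z)\neq0$. The map $q$ is continuous, being the maximizer in (3) for the constant operator $-u$. Consider the BFGS update of the identity

$$M=I-\frac{\bar q\,\bar q^{\,T}}{\|\bar q\|^2}+\frac{p\,p^T}{\langle p,\bar q\rangle}.$$

It is symmetric and positive semidefinite, and $M\bar q=p$. A vector in its kernel is parallel to $\bar q$ and orthogonal to $p$, so $M$ is positive definite. Set $F_0(z)=-u+M(z-\bar z)$.

Let $F$ be any continuous operator with $F(\bar z)=-u$. The maximizer in (3) at $\bar z$ is then $\bar q\ne0$, so

$$\varphi_F(\bar z)=\varepsilon_0:=\big(\|u\|^2-\rho(\bar z)^2\big)/2>0.$$

Using $q(z)$ as a competitor in (3), and then (11), we obtain

$$\begin{aligned}\varphi_F(z)&\ge\big(\|u\|^2-\rho(z)^2\big)/2-\langle F(z)+u,q(z)\rangle\\&\ge\varepsilon_0+\langle p-Mq(z),z-\bar z\rangle+\langle F_0(z)-F(z),q(z)\rangle+o(\|z-\bar z\|).\end{aligned}$$

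Since $Mq(z)\to p$, it follows that

$$\varphi_F(z)\ge\varepsilon_0+\langle F_0(z)-F(z),q(z)\rangle+o(\|z-\bar z\|), \tag{13}$$

where the remainder does not depend on $F$. For $F=F_0$, the point $\bar z$ is thus stationary and is not a solution. Hence c) fails.

Next, fix $\beta>0$ such that $\beta\|\bar q\|$ is less than the smallest eigenvalue of $M$. For $\sigma>0$ put

$$F_\sigma(z)=F_0(z)-\beta\Big(\sqrt{\|z-\bar z\|^2+\sigma^2}-\sigma\Big)\bar q.$$

The subtracted term is smooth, vanishes at $\bar z$ and has Lipschitz constant at most $\beta\|\bar q\|$. Thus $F_\sigma$ is smooth and strongly monotone, and (13) applies to it.

For small $\sigma$, we have $\langle\bar q,q(z)\rangle\ge\|\bar q\|^2/2$ on $U=X\cap B(\bar z,2\sigma)$. After decreasing $\sigma$ further, (13) gives

$$\begin{aligned}\varphi_{F_\sigma}(z)&\ge\varepsilon_0+o(\sigma)>0&&\text{for all } z\in U,\\ \varphi_{F_\sigma}(z)&\ge\varepsilon_0+\beta\sigma\|\bar q\|^2/2+o(\sigma)>\varepsilon_0&&\text{for all } z\in U\text{ with }\|z-\bar z\|=2\sigma.\end{aligned}$$

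A minimizer of $\varphi_{F_\sigma}$ over $U$ therefore lies in the open ball and has a positive value, so d) fails.

If the QVI with operator $F_\sigma$ has no solution, then e) fails for $\varepsilon=0$. Otherwise, the sublevel set at $\varepsilon_0$ contains $\bar z$ and a solution, which must lie outside $U$. It contains no point of the sphere $\|z-\bar z\|=2\sigma$, so it is disconnected and e) fails again. □

Combining Theorem 2 with Proposition 1 gives the converse of the stationarity result of [3].

COROLLARY 2. *Let $C$ be as in Proposition 1. The stationarity property holds for all strictly ∇-monotone bifunctions if and only if $C(x)\subseteq x+T(X,x)$ for all $x\in X$ and (2) holds for all $x\in\operatorname{ri}X$.*

In particular, when $X=\mathbb R^n$, active ∇-monotonicity alone is necessary and sufficient.

### 4.2. Strictly feasible points and shared constraints

The characterization also shows the limits of the gap function approach.

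COROLLARY 3. *Suppose $C$ is tangential and step-monotone, and the points $z$ with $z\in\operatorname{int}C(z)$ are dense in $X$. Then $T(C(x),x)=T(X,x)$ for all $x\in X$. Hence, for every $f$, (QEP) has the same solutions as the EP over $X$.*

PROOF. Let $x\in X$ and $z\in\operatorname{int}C(z)$. Then $t(z-x)\in D(z)$ for some $t>0$, and (5) with $s=1/t$ gives $t(z-x)\in D(x)$. By density, $X-x\subseteq T(C(x),x)$, so $T(X,x)\subseteq T(C(x),x)$. Tangency gives the opposite inclusion. The normal cones, and therefore the solution sets, coincide. □

Now consider a game in which $\ell$ players share a nonempty polyhedron $X\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_\ell}$, so that

$$C(x)=\prod_{i=1}^{\ell}\{y_i:(y_i,x_{-i})\in X\}. \tag{14}$$

The fixed point set of this map is $X$, and Hoffman's bound [13] shows that it is locally Lipschitz on $X$. Let $V_i$ consist of the vectors in $\operatorname{span}(X-X)$ that vanish outside the $i$-th block, and put $V=V_1+\dots+V_\ell$.

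COROLLARY 4. *The map (14) satisfies the equivalent conditions of Theorem 2 if and only if $C(x)=X\cap(x+V)$ for all $x\in X$. If $X$ has nonempty interior, this happens if and only if $X$ is a Cartesian product of strategy sets.*

PROOF. Sufficiency was noticed in Section 2.1. For necessity, fix $x\in\operatorname{ri}X$ and put $Y=X\cap(x+V)$.

All the sets $D(z)$ lie in $V$, and $D(z)$ is a neighbourhood of $0$ in $V$ when $z\in\operatorname{ri}X$. Since $Y\cap\operatorname{ri}X$ is dense in $Y$, the argument of Corollary 3 gives $T(Y,x')\subseteq T(C(x'),x')$ for all $x'\in Y$. Conversely, tangency gives $D(x')\subseteq T(X,x')\cap V=T(Y,x')$.

Each cone $T(Y,x')$ thus equals $T(C(x'),x')$, which is a Cartesian product. Hence $Y=\bigcap_{x'\in Y}(x'+T(Y,x'))$ is a Cartesian product too. Unilateral deviations from $x$ within $X$ remain in $Y$, so $C(x)=Y$. This identity extends from $\operatorname{ri}X$ to $X$, because both sides are continuous in $x$ by Hoffman's bound. The last assertion is the case $V=\mathbb R^n$. □

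Suppose the shared polyhedron is full-dimensional and is not a product. By Theorem 2 c), the QVI gap function then has a spurious stationary point for some game in which all the players minimize the same strongly convex quadratic function. Hence the stationarity results of [3, 15] for shared equalities cannot be extended to general shared inequalities. A related obstruction, concerning Harker's reduction of QVIs to variational inequalities, is discussed in [16].

## 5. Error bounds

Letting $c\to\infty$ in (8) associates with each point of $X$ a solution that can be compared with it. This replaces the comparison with one fixed solution used in earlier bounds.

THEOREM 3. *Suppose $C$ is tangential and step-monotone with modulus $\kappa\in[0,1]$, and $f$ is strongly monotone on $X$ with modulus $\mu>0$. Let $x\in X$.*

*a) There is $x^*\in S$ such that*

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad x^*-x\in T(C(x),x),\qquad\kappa(x^*-x)\in D(x).$$

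*b) If $\kappa>0$ and $\tau=\min\{\kappa,\mu\}$, then*

$$\operatorname{dist}(x,S)\le\sqrt{\frac{\varphi(x)}{\tau(\mu-\tau/2)}}. \tag{15}$$

*c) For any $\kappa\in[0,1]$,*

$$\operatorname{dist}(x,S)\le\operatorname{dist}\big(-F(x),N(C(x),x)\big)/\mu.$$

PROOF. a) Lemma 1 b) and Brouwer's theorem provide a bounded sequence in $X$ with $z_k=x+k\,d(z_k)$. Let $x^*$ be one of its cluster points. Since $d(z_k)\to0$, we have $x^*\in S$. By (4) and (5),

$$\langle F(z_k),x-z_k\rangle\ge0,\qquad(\kappa+1/k)(z_k-x)=(1+\kappa k)\,d(z_k)\in D(x).$$

In particular, $z_k-x\in T(C(x),x)$. Passing to the limit gives the three claims.

b) The convexity of $f(x^*,\cdot)$ and a) give $f(x^*,x)\ge0$. Strong monotonicity then gives $f(x,x^*)\le-\mu\|x-x^*\|^2$. Since $\tau\le\kappa\le1$, the step $\tau(x^*-x)$ belongs to $D(x)$, and

$$\begin{aligned}\varphi(x)&\ge-f(x,x+\tau(x^*-x))-\tau^2\|x-x^*\|^2/2\\&\ge-\tau f(x,x^*)-\tau^2\|x-x^*\|^2/2\\&\ge\tau(\mu-\tau/2)\|x-x^*\|^2.\end{aligned}$$

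c) By a), any $\nu\in N(C(x),x)$ satisfies $\langle\nu,x-x^*\rangle\ge0$. Hence

$$\mu\|x-x^*\|^2\le\langle F(x)-F(x^*),x-x^*\rangle\le\langle F(x)+\nu,x-x^*\rangle,$$

and the Schwarz inequality concludes the proof. □

For a constant map $C$, (15) is the classical type of bound for strongly monotone EPs [18]. In general, it shows that any sequence in $X$ with $\varphi(x^k)\to0$ approaches $S$. It also shows that all the sublevel sets of $\varphi$ are bounded as soon as $S$ is.

Part a) resembles the domination property of multiobjective optimization. Part c) is analogous to the localization theorem of Beyn and Rieger [2] for relaxed one-sided Lipschitz inclusions. Their theorem concerns compact-valued maps on $\mathbb R^n$, so it does not cover $x\mapsto F(x)+N(C(x),x)$.

COROLLARY 5. *Suppose $C$ is tangential and step-monotone, and $f$ is strongly monotone on $X$ with modulus $\mu$. Let $\tilde f$ be any other bifunction satisfying the standing assumptions, with operator $\tilde F$ and solution set $\tilde S$. Then*

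$$\operatorname{dist}(x,S)\le\|F(x)-\tilde F(x)\|/\mu\qquad\forall x\in\tilde S.$$

*If $\tilde f$ is also strongly monotone on $X$ with modulus $\mu$, the Hausdorff distance between $S$ and $\tilde S$ is at most $\sup_X\|F-\tilde F\|/\mu$.*

PROOF. Apply Theorem 3 c), noticing that $-\tilde F(x)\in N(C(x),x)$ for $x\in\tilde S$. The second claim follows by symmetry. □

The constant in (15) cannot be improved for any $\kappa$ and $\mu$, and the assumption $\kappa>0$ cannot be dropped.

EXAMPLE 2. Let $n=1$, $\kappa\in(0,1]$, $C(x)=[(1-\kappa)x,+\infty)$ and $f(x,y)=\mu x(y-x)$. Then $X=[0,+\infty)$, $D(x)=[-\kappa x,+\infty)$ and $S=\{0\}$. The assumptions of Theorem 3 hold, and $\varphi(x)=\tau(\mu-\tau/2)x^2$. Thus (15) is an equality on $X$.

EXAMPLE 3. Let $n=1$, $f(x,y)=(x-1)(y-x)$ and $C(x)=[x-1,\,x+b(x)]$, where $b(x)=\exp(1/x)$ for $x<0$ and $b(x)=0$ otherwise. The constraints are smooth and satisfy the Slater condition, and $X=\mathbb R$. The map $C$ is step-monotone because $b$ is nonincreasing. Here $S=[0,1]$, while $\varphi(x)\le(1-x)\exp(1/x)$ for $x<0$. Hence no bound $\operatorname{dist}(x,S)\le A\,\varphi(x)^\theta$ with $\theta>0$ holds near $0$.

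## 6. Conclusions

For locally Lipschitz constraining maps with a closed convex set of fixed points, tangency and step-monotonicity characterize the stationarity property over the class of strictly ∇-monotone bifunctions. The characterization concerns this whole class at once. A particular bifunction may still have the property under weaker conditions, which would then have to link it to the constraints.

Three questions are left open. First, Lipschitz continuity is needed only for the necessity part of Theorem 2, and we do not know whether continuity suffices. Second, nonconvex sets $X$ and regularizing terms other than the squared distance are not covered. Third, statement e) of Theorem 2 involves all the sublevel sets. It would be interesting to characterize the constraints for which just the solution set is connected, or acyclic, for every strongly monotone operator.

## References

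[1] D. Aussel, R. Correa, M. Marechal, Gap functions for quasivariational inequalities and generalized Nash equilibrium problems, J. Optim. Theory Appl. 151 (2011), 474-488.

[2] W.-J. Beyn, J. Rieger, A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639 (2013).

[3] G. Bigi, M. Passacantando, Gap functions for quasi-equilibria, J. Glob. Optim. 66 (2016), 791-810.

[4] F.E. Browder, On continuity of fixed points under deformations of continuous mappings, Summa Brasil. Math. 4 (1960), 183-191.

[5] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski, Nonsmooth analysis and control theory, Springer, New York, 1998.

[6] A. Dreves, S. Sagratella, Nonsingularity and stationarity results for quasi-variational inequalities, J. Optim. Theory Appl. 185 (2020), 711-743.

[7] F. Facchinei, C. Kanzow, Generalized Nash equilibrium problems, Ann. Oper. Res. 175 (2010), 177-211.

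[8] F. Facchinei, C. Kanzow, S. Sagratella, Solving quasi-variational inequalities via their KKT conditions, Math. Program. 144 (2014), 369-412.

[9] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992), 99-110.

[10] M. Fukushima, A class of gap functions for quasi-variational inequality problems, J. Ind. Manag. Optim. 3 (2007), 165-171.

[11] R. Gupta, A. Mehra, Gap functions and error bounds for quasivariational inequalities, J. Glob. Optim. 53 (2012), 737-748.

[12] N. Harms, C. Kanzow, O. Stein, Smoothness properties of a regularized gap function for quasi-variational inequalities, Optim. Methods Softw. 29 (2014), 720-750.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263-265.

[14] M. Jardim, C. Sagastizábal, M. Solodov, Solving quasi-variational inequalities using the progressive decoupling of linkages, arXiv:2608.27694 (2026).

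[15] K. Kubota, M. Fukushima, Gap function approach to the generalized Nash equilibrium problem, J. Optim. Theory Appl. 144 (2010), 511-531.

[16] A.A. Kulkarni, U.V. Shanbhag, Revisiting generalized Nash games and variational inequalities, J. Optim. Theory Appl. 154 (2012), 175-186.

[17] G.M. Lee, D.S. Kim, B.S. Lee, N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998), 745-765.

[18] G. Mastroeni, Gap functions for equilibrium problems, J. Glob. Optim. 27 (2003), 411-426.

[19] Y. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst. 31 (2011), 1383-1396.

[20] S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992), 691-714.

[21] E.H. Spanier, Algebraic topology, McGraw-Hill, New York, 1966.

[22] K. Taji, On gap functions for quasi-variational inequalities, Abstr. Appl. Anal. 2008 (2008), Article ID 531361.

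[23] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934 (2019).
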